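# Competitive Label Requests in Contextual Bandits with Costly Reward Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

When reward labels have to be bought, for instance from human reviewers, a learner must decide in each context whether a label is worth its price $c$. The answer depends on contexts that have not arrived yet. How much does this cost? We study $k$ independent arms with arbitrary known priors. Contexts determine which arms are available and what they are worth, but not how informative their labels are. We give an efficient online algorithm whose regret, including label costs, is within a factor $O((1+1/c)\log T\log(kT))$ of the Bayes-optimal policy that knows all $T$ contexts in advance, up to an additive $O((1+c)/T)$. This holds for every prior and every context sequence. We also prove an information-theoretic lower bound of $\Omega((1+1/c)\log^2(kT)/\log\log(kT))$ on this factor. If either assumption is dropped, the factor becomes polynomial in $T$.

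## 1 INTRODUCTION

Consider a platform that recommends items from a changing pool and can pay a reviewer to assess the item it has just shown. An assessment is valuable if the item will compete in many close decisions later. It is wasted if the item is about to disappear, or if some other item will settle those decisions anyway. The platform must choose before it knows which case it is in. Similar choices arise when a chatbot selects among response templates, or when a device spends power to evaluate one of its operating modes.

Tucker et al. [2023] study such problems as Bandits with Costly Reward Observations (BwCRO). They show that the worst-case regret scales as $c^{1/3}T^{2/3}$, and that labeling a fixed number of initial rounds attains this rate. The worst-case rate therefore says little about which contexts deserve a label. They ask for a method that is both general and adaptive, and they propose a heuristic for which no guarantee is proved.

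We give a method with a guarantee on every instance of a broad Bayesian model. Our benchmark is the optimal policy for the given prior and the given context sequence. It knows every future context and has unlimited computation. Its regret may be constant on one sequence and of order $T^{2/3}$ on another, so competing with it requires labeling in the right contexts.

We make four contributions. First, we show that a one-line rule is $O(K(1+1/c))$-competitive when at most $K$ arms are available at a time. Second, and this is our main result, we give an efficient algorithm that is $O((1+1/c)\log T\log(kT))$-competitive with any number of available arms. The logarithmic factors multiply only the benchmark's label count, and the factor on its remaining regret can be made arbitrarily close to one. Third, we prove that this competitive ratio is optimal up to a factor $O(\log\log(kT))$, even for randomized algorithms with unlimited computation. Fourth, we show that no comparable guarantee exists for dependent arms or for general linear contextual bandits.

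## 2 SETTING DESCRIPTION

We first define the model and the benchmark, and then discuss related work.

### 2.1 MODEL AND BENCHMARK

**Arms and Labels.** Each arm $a\in[k]$ has a hidden parameter $\theta_a$ and a sequence of labels $Y_{a,1},\dots,Y_{a,T}$ from a finite alphabet, where $T\ge2$. Their joint law is known and arbitrary. Different arms are independent.

The *state* of an arm after $n$ labels is the list of those labels. It can be replaced by any recursively updated summary that determines $n$ and the conditional law of $\theta_a$ and the remaining labels. For example, a Bernoulli arm has $O(T^2)$ states. The states form a Markov chain, whose transition operator we denote by $P$. States with $n=T$ are terminal.

**Contexts.** The context in round $t$ specifies a nonempty set $A_t$ of available arms and a function $f_{t,a}$ for each $a\in A_t$. The mean reward of $a$ is $\mu_{t,a}=f_{t,a}(\theta_a)\in[0,1]$. The learner sees the context, plays some $a_t\in A_t$, and may pay $c>0$ to see the next label of $a_t$.

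The context sequence is arbitrary but fixed in advance. Random contexts that are independent of the arms are covered by conditioning.

When the label is the reward itself, this model includes multi-armed BwCRO, tabular contextual BwCRO, and pools of arms that change over time. It also includes rewards $g_{t,a}(Y)$, where the label $Y$ is a noisy assessment of the item and the known function $g_{t,a}$ gives its value to the current user.

**Regret.** Let $\Delta_{t,a}=\max_{b\in A_t}\mu_{t,b}-\mu_{t,a}$, and let $N$ be the expected number of labels bought. In the notation of Tucker et al. [2023],

$$\mathrm{Regret}^\circ=\mathbb E\sum_{t=1}^T\Delta_{t,a_t},\qquad \mathrm{cRegret}=\mathrm{Regret}^\circ+cN .$$

All expectations include the prior. We write $C=1+c$, which bounds the loss in any one round.

**Planners.** A *planner* is a policy that knows the whole context sequence, but learns about the arms only by buying labels. We write $\mathrm{OPT}$ for the smallest cRegret of a planner. Our upper bounds hold even if planners may buy any number of labels, of any arms, between rounds.

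**Histories and Replays.** A *history* is the result of revealing labels one at a time, in order within each arm. Each choice, including when to stop, may depend only on labels already revealed and on independent randomness, which the history records.

Given a history, the arms remain independent, and each has the law determined by its own state. Indeed, once the randomness is fixed, a possible history occurs exactly when every arm begins with its recorded labels.

In the proofs we run a planner $\pi$ on the same label sequences as the algorithm, and write $\Delta_t^\pi$ for its regret in round $t$. Our bounds are linear in $\pi$, so we may assume that it is deterministic.

Given a history $\mathcal H$, we can *replay* $\pi$ from its start, revealing any label it buys that is not yet in $\mathcal H$. We call these labels *new*. The result is again a history. Whether $\pi$ buys label $n+1$ of arm $a$ by a given round depends on that arm only through its first $n$ labels. This gives the following property.

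> **(S)** Given $\mathcal H$ and the labels of all other arms, the number of new labels of arm $a$ bought by a given round is a stopping time for the chain of $a$.

### 2.2 BACKGROUND AND RELATED WORK

**Costly Observations.** Seldin et al. [2014] and Tucker et al. [2023] prove worst-case rates of order $T^{2/3}$. Efroni et al. [2021] study label budgets. Baudry et al. [2025] obtain adversarial and gap-dependent bounds for linear contextual bandits with paid observations. Kleinberg et al. [2010] study changing sets of arms with free feedback. None of these results compares the learner with the best labeling policy for the instance at hand.

**Value of Information.** Krueger et al. [2016] identify the long-term value of a label as the central quantity in active reinforcement learning. Exact dynamic programming is exponential in the number of arms, so they use heuristics, and Schulze and Evans [2018] use tree search. Hay et al. [2012] show that index policies need not be optimal even for a single selection.

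**Bayesian Approximation Guarantees.** For a selection problem known in advance, there are constant-factor approximations to the total value or cost [Chawla et al., 2024, Guha, 2026]. Such guarantees do not control regret multiplicatively. Sellke and Valiant [2026] prove that Thompson sampling makes at most twice as many expected mistakes as any other policy on independent arms. Their benchmark is close in spirit to ours, but they have neither label costs nor contexts.

**Online Set Cover.** The closest technical work is online set cover [Alon et al., 2009, Buchbinder and Naor, 2009]. With $m$ sets and $n$ elements, it admits a competitive ratio of $O(\log m\log n)$. Alon et al. give a nearly matching lower bound for deterministic algorithms, and Korman [2004] gives a conditional one for efficient randomized algorithms. Our problem contains online set cover. It adds adaptive experiments with random outcomes, and requirements that depend on the learner's own observations.

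**Borrowed Techniques.** Buying with probability proportional to the current loss follows Meyerson [2001]. We also use the index of Gittins [1979], the prevailing charge of Weber [1992], exponential perturbations [Kalai and Vempala, 2005], the knowledge gradient [Frazier et al., 2008], a variant of top-two sampling [Russo, 2016], and the threshold argument of Samuel-Cahn [1984]. The lower bound uses separating set systems as in Lund and Yannakakis [1994], and repeats a hard instance in levels as in Korman [2004].

## 3 ALGORITHMS

We begin with a simple rule that illustrates the comparison with a planner. We then develop a tool for a single arm and use it in the general algorithm.

Fix a round $t$ and a history $\mathcal H$. Let $m_a(s)$ be the posterior mean of $\mu_{t,a}$ in state $s$, and let $m_a$ be its value under $\mathcal H$. The *leader* $i$ maximizes $m_a$ over $A_t$. Its expected regret is

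$$\rho=\mathbb E[\Delta_{t,i}\mid\mathcal H].$$

For the analysis, replay $\pi$ until it chooses its arm in round $t$, and call the resulting history $\mathcal G$. Let $S\subseteq A_t$ be the set of available arms with new labels. Let $m_a^*$ be the posterior mean of $\mu_{t,a}$ under $\mathcal G$. Ties are always broken by a fixed order.

### 3.1 ALGORITHM FOR FEW AVAILABLE ARMS

A planner can beat the leader only if it has extra information about an available arm. This suggests spending on labels at the rate at which regret accumulates.

> **Algorithm 1** Rent-or-Label
>
> In each round, compute $i$ and $\rho$ from all labels bought so far.
>
> With probability $\rho/C$, play and label a uniformly random available arm.
>
> Otherwise play $i$ without a label.

**Theorem 1** (Regret of Rent-or-Label). *If $|A_t|\le K$ for all $t$, then for every planner $\pi$, Algorithm 1 satisfies*

$$\mathrm{cRegret}\le 2\,\mathrm{Regret}^\circ(\pi)+2K(1+c)N(\pi).$$

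*Proof.* If $S$ is empty, the available arms have the same law under $\mathcal G$ as under $\mathcal H$, so $\mathbb E[\Delta_t^\pi\mid\mathcal G]\ge\rho$. Therefore

$$\rho\le\mathbb E\big[\Delta_t^\pi+\rho|S|\;\big|\;\mathcal H\big].$$

With conditional probability at least $\rho|S|/(KC)$, the algorithm buys a label that $\pi$ also buys. Each label is bought at most once, so $\mathbb E\sum_t\rho|S|\le KC\,N(\pi)$. Finally, the expected loss of a round is at most $\rho+C\cdot\rho/C=2\rho$. $\square$

The factor $K$ arises because the planner may examine one arm in depth while the algorithm spreads its labels over many. To remove it, we must identify sequences of labels that are useful in many contexts.

### 3.2 GENERAL ALGORITHM FOR CONTEXTUAL BWCRO

#### 3.2.1 One-armed Credit Tables

Fix an arm whose current state is $b=s_0$ and whose future states are $s_1,s_2,\dots$. A *credit table* $R$ is a nonnegative function on nonterminal states. The entry $R(s)$ records how useful a label bought in state $s$ would have been in past contexts. For a threshold $\lambda\in\mathbb R$, define

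$$V_\lambda(s)=\max_\tau\ \mathbb E_s\sum_{n<\tau}\big(R(s_n)-\lambda\big),$$

where $\tau$ ranges over stopping times. Then $V_\lambda=0$ at terminal states, and elsewhere

$$V_\lambda=\max\{0,\ R-\lambda+PV_\lambda\}.\tag{1}$$

At a nonterminal state, $V_\lambda(s)>0$ exactly when $\lambda$ is below the Gittins index

$$\gamma(s)=\max_{\tau\ge1}\frac{\mathbb E_s\sum_{n<\tau}R(s_n)}{\mathbb E_s\tau}.$$

An optimal rule $\tau_\lambda$ stops at the first state where $V_\lambda=0$.

We use a random threshold $\lambda=\Lambda-\xi$, where $\Lambda>0$ is a parameter and $\xi$ is an independent exponential variable with mean one. Define the potential $\Psi(s)=\mathbb E_\lambda V_\lambda(s)$. Tables change through two operations.

- A **deposit** replaces $R$ by $R+u$, for a function $0\le u\le1/4$.
- A **cap** at a nonterminal state $b$ replaces $R$ by $\min\{g,\ R+PV_g\}$, where $g=\gamma(b)$.

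We will cap a table just before its arm advances. This prevents a label obtained for some other reason from triggering further purchases.

**Lemma 1** (Credit Tables). *Let primes denote quantities after an operation. Expectations start from $b$ and include $\lambda$.*

*(a) We have $\mathbb E\tau_\lambda=\Psi(b)-V_\Lambda(b)$. If $R=0$ and $b$ is the initial state, then $\mathbb E\tau_\lambda=\Psi(b)=Te^{-\Lambda}$.*

*(b) After a deposit, $\tau'_\lambda\ge\tau_\lambda$ on every path, and*

$$\mathbb E[\tau'_\lambda-\tau_\lambda]\le\Psi'(b)-\Psi(b)\le\frac43\,\mathbb E\sum_{n<\tau_\lambda}u(s_n).$$

*(c) After a cap, $\gamma'=\min\{\gamma,g\}$ and $R'(b)=g$, and*

$$P\Psi'(b)\le\Psi(b)-(g-\Lambda)_+ .$$

*Moreover, $\mathbb E\sum_{n<\tau}R'(s_n)\ge\mathbb E\sum_{n<\tau}R(s_n)$ for every stopping time $\tau$.*

The proof is in Appendix A.1.

#### 3.2.2 Multi-armed Algorithm

Part (b) of Lemma 1 is useful only if deposits are chosen independently of the thresholds. But the thresholds determine which labels we see, and those labels determine what we want to learn next. We break this circle by running several *layers*. Each layer orders labels for the next one and does not use the results itself.

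Fix $\varepsilon\in(0,1/7]$ and set

$$J=\lceil 2\ln(T)/\varepsilon\rceil,\qquad \Lambda=\ln(kT^2J).$$

**Views.** Layer $j\in\{1,\dots,J+1\}$ sees the first $n_a^j$ labels of arm $a$. These counts start at zero and are nondecreasing in $j$. Each layer $j\le J$ also has a table $R_a^j$, initially zero, and an independent threshold $\lambda_a^j$, drawn once.

**Orders.** Start from the state of arm $a$ in the view of layer $j$. Follow the rule for $R_a^j$ and $\lambda_a^j$ along the arm's actual label sequence. Let $e_a^j$ be the total label count at which it stops. The labels numbered $n_a^j+1,\dots,e_a^j$ are *on order*. Although $e_a^j$ may depend on unseen labels, layer $j+1$ can always test whether $n_a^{j+1}<e_a^j$.

**Reads.** When layer $j$ *reads* arm $a$, the algorithm plays $a$ and obtains label $n_a^j+1$. It pays for this label unless it has already been bought. Every layer $j'\ge j$ that lacks the label first caps its table for $a$, if it has one, and then adds the label to its view.

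**Regret Shares.** Let $a^*$ be the best available arm. For $a\in A_t\setminus\{i\}$, define

$$w_a=\mathbb E[\Delta_{t,i}\mathbf 1\{a^*=a\}\mid\mathcal H].$$

These shares sum to $\rho$. We also set $w_i=\rho$ and write $w(S)=\sum_{a\in S}w_a$.

> **Algorithm 2** Layered Credit
>
> In round $t$, start at layer $j=1$.
>
> 1. If $j>1$ and some $a\in A_t$ has $n_a^j<e_a^{j-1}$, layer $j$ reads the first such arm and the round ends.
> 2. Compute $i$, $\rho$ and $w$ from the view of layer $j$. If $j=J+1$, play $i$ and end the round.
> 3. Set $z=m_i+\varepsilon\rho$. Let $\tilde m_a$ be the posterior mean of $\mu_{t,a}$ after $e_a^j$ labels. Compute
> $$F=\sum_{a\in A_t\setminus\{i\}}\mathbb E(\tilde m_a-z)_+ ,$$
> averaging over $\lambda_a^j$ and the labels outside the view of layer $j$. If $F\ge\varepsilon\rho$, **pass** the round to layer $j+1$, which starts at Step 1.
> 4. Otherwise, **settle** the round. For each $a\in A_t\setminus\{i\}$, deposit $d_a/C$ into $R_a^j$, where
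> $$d_a=P\big[(m_a(\cdot)-z)_+\big]-(m_a(\cdot)-z)_+ .$$
> With probability $\varepsilon\rho/C$, layer $j$ reads an arm drawn in proportion to $w_a$. Otherwise, play $i$.

The deposits are valid. Posterior means form a martingale, so $d_a\ge0$ by Jensen's inequality. If $s'$ is the successor of $s$, then

$$d_a(s)\le\mathbb E\big(m_a(s')-m_a(s)\big)_+=\tfrac12\mathbb E|m_a(s')-m_a(s)|\le\tfrac14 .$$

Also, $m_a\le z$ in the current view. Hence every stopping time $\tau$ from that view satisfies

$$\mathbb E\sum_{n<\tau}d_a(s_n)=\mathbb E\big(m_a(s_\tau)-z\big)_+ .\tag{2}$$

**Theorem 2** (Regret of Layered Credit). *For all independent priors, every context sequence and every planner $\pi$, Algorithm 2 satisfies*

$$\mathrm{cRegret}\le(1+7\varepsilon)\,\mathrm{Regret}^\circ(\pi)+2(1+c)J\Big(\Lambda+\frac2\varepsilon\Big)N(\pi)+\frac{4(1+c)}T .$$

*In particular, with $\varepsilon=1/7$,*

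$$\mathrm{cRegret}\le O\big((1+1/c)\log T\,\log(kT)\big)\cdot\mathrm{OPT}+\frac{4(1+c)}T .$$

Suppose that the chains and finitely supported posteriors are given explicitly. Then each round takes a number of arithmetic operations polynomial in $J$ and the total size of the available arms. Indeed, $V_\lambda(s)$ is piecewise linear in $\lambda$, with breakpoints among the indices of the states. Backward induction therefore gives all indices, and gives $F$ by treating each interval between them separately. The shares $w_a$ are computed from products of the marginal distribution functions.

#### 3.2.3 Analysis

The idea is that passing a round reduces its expected regret by a fixed fraction, while settling a round can be charged to the planner.

Let $\mathcal H_j$ be the current history of layers $1,\dots,j$. It contains their labels, their past coin flips, and the thresholds of layers below $j$. These layers never use the realized thresholds $\lambda_a^j$ or anything done by higher layers. In particular, a read takes one round whether or not a higher layer has already bought the label.

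It follows that $\mathcal H_j$ is a history in the sense of Section 2.1, and that $\mathcal H_j\subseteq\mathcal H_{j+1}$. Given $\mathcal H_j$, the thresholds $\lambda_a^j$ keep their original law and are independent of the arms. At the start of a round, $\mathcal H_j$ determines whether layer $j$ passes or settles it.

**Lemma 2** (Passing). *Fix a round. Let $r_j$ be the expectation of the value of $\rho$ at layer $j$, counted as zero if that layer does not reach Step 2. Then $r_{j+1}\le(1-\varepsilon)r_j$.*

*Proof.* Condition on a history $\mathcal H_j$ for which layer $j$ passes. The variables $\tilde m_a$ are independent and have means $m_a$. Let $p$ be the probability that $\tilde m_a>z$ for some available $a\ne i$. Replacing $\tilde m_i$ by its mean can only reduce the expected maximum, so

$$
\begin{aligned}
\mathbb E\max_{a\in A_t}\tilde m_a-m_i
&\ge\mathbb E\max_{a\ne i}(\tilde m_a-m_i)_+\\
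&\ge p\,\varepsilon\rho+\sum_{a\ne i}\mathbb E\big[(\tilde m_a-z)_+\mathbf 1\{\tilde m_b\le z\text{ for all }b\ne a,i\}\big]\\
&\ge p\,\varepsilon\rho+(1-p)F\ \ge\ \varepsilon\rho .
\end{aligned}
$$

Let $\tilde a$ maximize $\tilde m_a$. We have shown that $\mathbb E[\Delta_{t,\tilde a}\mid\mathcal H_j]\le(1-\varepsilon)\rho$.

If layer $j+1$ reaches Step 2, it has every ordered label of every available arm. It therefore knows $\tilde a$, and its leader has expected regret at most $\mathbb E[\Delta_{t,\tilde a}\mid\mathcal H_{j+1}]$. Since $\Delta_{t,\tilde a}\ge0$, taking expectations proves the claim. $\square$

**Lemma 3** (Settling). *For any history $\mathcal H$, let $z=m_i+\varepsilon\rho$ and $X=\sum_{a\in A_t\setminus\{i\}}(m_a^*-z)_+$. Then*

$$(1-\varepsilon)\rho\le\mathbb E\big[\Delta_t^\pi+w(S)+X\;\big|\;\mathcal H\big].$$

*Proof.* We prove the inequality conditionally on $\mathcal G$. If $i\in S$, it holds because $w_i=\rho$.

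Otherwise, let $D=A_t\setminus S$, so that $i\in D$. For this fixed set, we have the pointwise inequality

$$\max_{a\in D}\mu_{t,a}-\mu_{t,i}\ge\Delta_{t,i}\mathbf 1\{a^*\in D\}.$$

Under the posterior given $\mathcal H$, the right side has mean $\rho-w(S)$. The left side involves only arms in $D$, which have the same law under $\mathcal G$ as under $\mathcal H$. Therefore

$$\mathbb E\Big[\max_{a\in A_t}\mu_{t,a}\;\Big|\;\mathcal G\Big]\ge m_i+\rho-w(S).$$

Since $m_i^*=m_i\le z$, the arm chosen by $\pi$ has posterior mean at most $z+X$. Subtracting gives $\mathbb E[\Delta_t^\pi\mid\mathcal G]\ge(1-\varepsilon)\rho-w(S)-X$. $\square$

*Proof of Theorem 2.* Fix a layer $j\le J$, and let $\mathcal T_j$ be the set of rounds it settles. In those rounds, define $\rho$, $w$, $S$ and $X$ using $\mathcal H_j$. Put

$$\Sigma_j=\mathbb E\sum_{t\in\mathcal T_j}\rho,\qquad\psi=kTe^{-\Lambda}=\frac1{TJ}.$$

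By Lemma 1(b) and Equation 2, the deposits in a settled round increase the sum of the arms' potentials by at most

$$\frac{4F}{3C}\le\frac{4\varepsilon\rho}{3C}.\tag{3}$$

**How many labels are ordered?** A cap followed by an advance puts no new label on order. If $\lambda<g$, the rule's continuation region is unchanged, and the advance removes the first ordered label. If $\lambda\ge g$, nothing is on order before or afterwards, because $\gamma'\le g$.

Labels are therefore put on order only at the start and at deposits. Layer $j+1$ reads each one at most once. The thresholds are independent of $\mathcal H_j$, so Lemma 1 and Equation 3 give

$$\mathbb E[\text{number of Step 1 reads by layer }j+1]\le\psi+\frac{4\varepsilon}{3C}\Sigma_j .\tag{4}$$

**How often does the layer read the planner's labels?** In Step 4, arm $a$ is read with probability $\varepsilon w_a/(2C)$. If $a\in S$, the label read is one that $\pi$ buys. Layer $j$ reads each label at most once, so

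$$\mathbb E\sum_{t\in\mathcal T_j}w(S)\le\frac{2C}\varepsilon N(\pi).\tag{5}$$

**How much credit reaches the planner's labels?** Fix an arm $a$, with current state $b=s_0$ in the view of layer $j$. Let $D_a$ be the number of its labels outside this view that $\pi$ buys over the entire horizon. Define

$$\Phi_a=\Psi(b)-\sum_{n<D_a}\big(R_a^j(s_n)-\Lambda\big).$$

Initially, $\sum_a\mathbb E\Phi_a=\psi+\Lambda N(\pi)$. At every time, property (S) and Lemma 1(a) give

$$\mathbb E[\Phi_a\mid\mathcal H_j]\ge\Psi(b)-V_\Lambda(b)\ge0 .$$

The variable $\Phi_a$ changes in two ways.

First, the arm may be capped and advanced. Condition on the history of layers $1,\dots,j$ just before the label is revealed. By (S) and Lemma 1(c), the cap does not decrease the expected sum in $\Phi_a$. The advance then removes the term $g-\Lambda$ from that sum if $D_a>0$, which raises $\Phi_a$ by at most $(g-\Lambda)_+$. Together, the two operations lower the expectation of $\Psi$ by at least $(g-\Lambda)_+$. Thus $\Phi_a$ does not increase in expectation.

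Second, there may be a deposit in round $t$. This raises the sum in $\Phi_a$ by $C^{-1}\sum_{n<D_a}d_a(s_n)$. Since $d_a\ge0$, we get a lower bound by keeping only the labels that $\pi$ buys before round $t$. By (S) and Equation 2, their expected contribution is $C^{-1}\mathbb E[(m_a^*-z)_+\mid\mathcal H_j]$. Equation 3 bounds the accompanying increase in the potentials $\Psi$.

We sum these changes over arms and time. The final expectations of the $\Phi_a$ are nonnegative, so

$$\mathbb E\sum_{t\in\mathcal T_j}X\le C\psi+C\Lambda N(\pi)+\frac{4\varepsilon}3\Sigma_j .\tag{6}$$

**Conclusion.** Lemma 3 and Equations 5 and 6 give

$$\Big(1-\frac{7\varepsilon}3\Big)\Sigma_j\le\mathbb E\sum_{t\in\mathcal T_j}\Delta_t^\pi+C\Big(\Lambda+\frac2\varepsilon\Big)N(\pi)+C\psi .$$

The sets $\mathcal T_j$ are disjoint, so the planner's regret is counted only once when we sum over layers:

$$\Big(1-\frac{7\varepsilon}3\Big)\sum_{j\le J}\Sigma_j\le\mathrm{Regret}^\circ(\pi)+CJ\Big(\Lambda+\frac2\varepsilon\Big)N(\pi)+\frac CT .\tag{7}$$

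Every round of the algorithm ends in one of three ways. A settled round has expected loss at most $(1+\varepsilon)\rho$. A read in Step 1 has loss at most $C$, and Equation 4 counts these reads. By Lemma 2, the rounds in which layer $J+1$ plays its leader contribute at most $T(1-\varepsilon)^J\le1/T$ in total. Therefore

$$\mathrm{cRegret}\le\Big(1+\frac{7\varepsilon}3\Big)\sum_{j\le J}\Sigma_j+\frac{C+1}T .$$

For $\varepsilon\le1/7$, we have $(1+7\varepsilon/3)/(1-7\varepsilon/3)\le1+7\varepsilon\le2$. Substituting Equation 7 proves the theorem. $\square$

## 4 LOWER BOUND

Could another algorithm avoid the two logarithms, or the factor $1+1/c$? The next theorem shows that their product is necessary, up to a doubly logarithmic factor.

**Theorem 3.** *There is a universal constant $\kappa>0$ with the following property. For every $c>0$, there are arbitrarily large $k$ and $T$ such that every randomized online algorithm has a context sequence on which*

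$$\mathrm{cRegret}\ge\kappa\Big(1+\frac1c\Big)\frac{\log^2(kT)}{\log\log(kT)}\,\max\{\mathrm{OPT},1\}.$$

*This holds even when the arm means are independent fair bits, one label reveals the mean, and contexts specify only which arms are available.*

The idea is to present sets of arms that a small hidden collection could serve, while revealing that collection slowly. We start with a covering game. Each *request* is a set of items. A player must own an item from each request before seeing the next, and purchases are permanent.

**Lemma 4** (Covering Game). *For $q\ge8$ and $h\ge1$, there are $2^qq^{2h}$ items and a random request sequence, of fixed length at most $hq8^q$, such that:*

*(a) some collection of $2^q$ items meets every request;*

*(b) every randomized player buys at least $h(q/4-1)2^q$ items in expectation.*

*Proof.* Let $G=\mathbb Z_{q^2}$. We first choose a list $\mathcal B$ of $4^q$ subsets of $G$ with a separation property. For all disjoint $U,U'\subseteq G$ with $|U|+|U'|\le q$, some $B\in\mathcal B$ must avoid $U$ and contain $U'$.

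There are at most $(2q^2+1)^q$ such pairs, and a uniformly random subset separates a given pair with probability at least $2^{-q}$. A random list therefore fails with probability at most $(2q^2+1)^qe^{-2^q}<1$, so a suitable list exists.

**The requests.** Items are tuples $(v,y_1,\dots,y_h)$ with $v\in\{0,1\}^q$ and $y_l\in G$. Draw independent uniform $\sigma_{l,j}\in G$ for $l\le h$ and $j\le q$. Put $y_l^*(v)=\sum_j\sigma_{l,j}v_j$. The hidden collection consists of the items $(v,y_1^*(v),\dots,y_h^*(v))$.

Requests arrive in levels $l=1,\dots,h$, each with steps $j=1,\dots,q$. At level $l$, an item is *live* if $y_{l'}=y_{l'}^*(v)$ for all $l'<l$.

In step $j$, pair each vertex $v$ having $v_j=0$ with the vertex $v'$ obtained by flipping that bit. For every pair and every $B\in\mathcal B$, request the set of live items that either

- have vertex $v$ and $y_l\in B$, or
- have vertex $v'$ and $y_l-\sigma_{l,j}\notin B$.

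Since $y_l^*(v')=y_l^*(v)+\sigma_{l,j}$, the hidden collection meets every request. This proves (a).

**How many items does the player buy?** During level $l$, let $U_v$ be the set of values $y_l$ among the player's live items with vertex $v$. At the start of step $j$, these sets are independent of $\sigma_{l,j}$. Consider a pair $(v,v')$ and let $u=|U_v|+|U_{v'}|$.

If $u\le q$, the sets $U_v$ and $U_{v'}-\sigma_{l,j}$ intersect with probability at most $|U_v||U_{v'}|/q^2\le u/q$. When they are disjoint, the separation property gives a request that contains no owned item, so $u$ must grow during the step. Its expected growth is therefore at least $1-u/q$. This bound is trivial when $u>q$.

Let $Z$ be the value of $\sum_v|U_v|$ at the end of the level. The sets only grow, so summing over pairs and steps gives $\mathbb EZ\ge q2^{q-1}-\mathbb EZ$. Hence $\mathbb EZ\ge q2^q/4$.

At most one value in each $U_v$ equals $y_l^*(v)$. The player therefore owns at least $Z-2^q$ items whose first disagreement with the hidden collection is in coordinate $l$. These items are distinct for different levels, which proves (b). $\square$

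*Proof of Theorem 3.* Take $q$ large and $h=\lceil q/\log_2q\rceil$. Let $W=\lceil1+1/c\rceil$ and $L=\lceil1+c\rceil$. Make $W$ copies of the item set in Lemma 4. In each copy, represent each item by a *bundle* of $q^2$ arms. All arm means are independent fair bits.

The context sequence starts with a preview, in which each arm is offered alone for one round. One of the $W$ copies is then chosen uniformly at random. Each request becomes a block of $L$ rounds that offer all arms in its items' bundles in that copy. For $q$ sufficiently large in terms of $c$, we have $\log(kT)=\Theta(q)$ with universal constants.

**What does a planner pay?** During the preview, it labels each bundle of the hidden collection, in the chosen copy, until it finds an arm with mean one. This takes at most two labels per bundle in expectation. In any later round, one of these good arms is available except with probability $2^{-q^2}$. Thus, on every sequence and for large $q$,

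$$\mathrm{OPT}\le2c\,2^q+T2^{-q^2}\le3c\,2^q .$$

For large $q$, the right side also exceeds one.

**What does an online algorithm pay?** Simulate the algorithm to obtain a player for the covering game. The player buys an item when the algorithm first labels an arm of its bundle in the chosen copy. If a request is still uncovered at the end of its block, the player buys any item from it. There are three kinds of purchase.

1. *Purchases from the preview.* Each preview label costs $c$ and belongs to the chosen copy with probability $1/W$. The expected label cost is therefore at least $cW\ge1+c$ times the expected number of these purchases.
2. *Purchases from later labels.* The bundle is still unobserved. With probability at least $1/4$, the played arm has mean zero and another arm in its bundle has mean one. The round costs at least $c+1/4$ in expectation.
3. *Purchases at the end of a block.* No arm offered in the block has ever been labeled. Conditionally on the history, their means are still independent fair bits. The block has expected regret at least $L/4$.

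These costs occur in disjoint rounds, and each is at least $(1+c)/4$ per purchase.

**Conclusion.** By Lemma 4, the cRegret averaged over the context sequence is at least

$$\frac{1+c}4\,h\Big(\frac q4-1\Big)2^q .$$

Some fixed sequence attains this bound. Dividing by $3c\,2^q$ gives a ratio of at least $(1+1/c)h(q-4)/48$. This is $\Omega((1+1/c)q^2/\log q)$, as required. $\square$

Our model assumes independent arms and labels whose law does not depend on the context. Both assumptions are needed.

**Theorem 4.** *Let $c=1$ and $T=2n$ with $n\ge64$. Suppose that $n$ arms have independent uniform parameters $\theta_a\in\{-1,1\}$. A context gives each available arm a feature $x_{t,a}\in[0,1/2]$, and a label is a Bernoulli reward with mean $1/2+x_{t,a}\theta_a$. Then every online algorithm has a context sequence with $\mathrm{OPT}\le1$ and $\mathrm{cRegret}\ge n^{2/3}/64$.*

*The same separation occurs with context-independent labels if arms may be dependent.*

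The proof is in Appendix A.2.

## 5 CONCLUSIONS

For independent arms with context-independent labels, an efficient online learner can decide when to request labels nearly as well as an optimal planner that knows every future context. As a function of $kT$, the best competitive ratio is $(1+1/c)\log^2(kT)$, up to a factor $O(\log\log(kT))$.

The guarantee is Bayesian and requires the prior, and the contexts may not react to the learner. We have not evaluated the algorithms empirically. The remaining doubly logarithmic gap is open. Theorem 4 rules out our benchmark for general linear contextual bandits, but it leaves open whether one can compete there with the best policy that knows only the distribution of the contexts.

## References

N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *SIAM Journal on Computing*, 39(2), 2009.

D. Baudry, N. Boyer, and P. Rebeschini. Linear contextual bandits with paid observations. arXiv:2510.07424, 2025.

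N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

S. Chawla, D. Christou, A. Harlev, and Z. Scully. Combinatorial selection with costly information. arXiv:2412.03860, 2024.

Y. Efroni, N. Merlis, A. Saha, and S. Mannor. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021.

P. Frazier, W. Powell, and S. Dayanik. A knowledge-gradient policy for sequential information collection. *SIAM Journal on Control and Optimization*, 47(5), 2008.

J. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2), 1979.

S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

N. Hay, S. Russell, D. Tolpin, and S. Shimony. Selecting computations: Theory and applications. *UAI*, 2012.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

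R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. *Machine Learning*, 80, 2010.

S. Korman. *On the use of randomization in the online set cover problem*. Master's thesis, Weizmann Institute of Science, 2004.

D. Krueger, J. Leike, O. Evans, and J. Salvatier. Active reinforcement learning: Observing rewards at a cost. *NeurIPS FILM Workshop*, 2016.

C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5), 1994.

A. Meyerson. Online facility location. *FOCS*, 2001.

D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.

E. Samuel-Cahn. Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Annals of Probability*, 12(4), 1984.

S. Schulze and O. Evans. Active reinforcement learning with Monte-Carlo tree search. arXiv:1803.04926, 2018.

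Y. Seldin, P. Bartlett, K. Crammer, and Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

A. Tucker, C. Biddulph, C. Wang, and T. Joachims. Bandits with costly reward observations. *UAI*, 2023.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4), 1992.

## A APPENDIX

### A.1 PROOF OF LEMMA 1

**Part (a).** The function $\lambda\mapsto V_\lambda(b)$ is a maximum of finitely many affine functions. Its derivative is $-\mathbb E[\tau_\lambda\mid\lambda]$ almost everywhere. The threshold has density $e^{\lambda-\Lambda}$ on $(-\infty,\Lambda]$. Integration by parts gives

$$\mathbb E\tau_\lambda=-\int_{-\infty}^\Lambda e^{\lambda-\Lambda}\,\partial_\lambda V_\lambda(b)\,d\lambda=\Psi(b)-V_\Lambda(b).$$

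If $R=0$ and $b$ is the initial state, then $V_\lambda(b)=T(-\lambda)_+$. Hence $V_\Lambda(b)=0$ and $\Psi(b)=Te^{-\Lambda}$.

**Part (b).** A deposit gives $\gamma\le\gamma'\le\gamma+1/4$. Therefore $\tau_\lambda\le\tau'_\lambda\le\tau_{\lambda-1/4}$ on every path. The first inequality in (b) follows from part (a) and $V'_\Lambda\ge V_\Lambda$.

For the second, let $H(\lambda)=\mathbb E[\sum_{n<\tau_\lambda}u(s_n)\mid\lambda]$. The rule $\tau'_\lambda$ is also feasible for the old table, so

$$V'_\lambda(b)-V_\lambda(b)\le\mathbb E\Big[\sum_{n<\tau'_\lambda}u(s_n)\;\Big|\;\lambda\Big]\le H(\lambda-1/4).$$

Integrating and changing variables gives

$$\Psi'(b)-\Psi(b)\le e^{1/4}\int_{-\infty}^{\Lambda-1/4}e^{\lambda-\Lambda}H(\lambda)\,d\lambda\le\frac43\,\mathbb EH(\lambda).$$

**Part (c).** Equation 1 shows that

$$R'=R+PV_g-V_g.\tag{8}$$

Since $V_g(b)=0$, optional stopping gives

$$\mathbb E\sum_{n<\tau}(R'-R)(s_n)=\mathbb EV_g(s_\tau)\ge0 ,$$

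which is the last claim.

For $\lambda<g$, we have $V_\lambda(b)=R(b)-\lambda+PV_\lambda(b)$. Letting $\lambda$ increase to $g$ gives $R(b)+PV_g(b)=g$. Hence $R'(b)=g$.

For $\lambda\ge g$, we have $V'_\lambda=0$, because $R'\le g$. For $\lambda<g$, we claim that $V'_\lambda=V_\lambda-V_g$. It suffices to check the recursion in Equation 1. By Equation 8,

$$\max\{0,\ R'-\lambda+P(V_\lambda-V_g)\}=\max\{0,\ R-\lambda+PV_\lambda-V_g\}.$$

Where $V_\lambda>0$, the right side equals $V_\lambda-V_g$. Where $V_\lambda=0$, we also have $V_g=0$, and the right side is zero. This proves the claim.

The function $V_\lambda(s)$ is strictly decreasing in $\lambda$ wherever it is positive. So for $\lambda<g$, we have $V'_\lambda(s)>0$ exactly when $V_\lambda(s)>0$. This shows that $\gamma'=\min\{\gamma,g\}$.

Finally, $V'_\lambda(b)=V_\lambda(b)$ for every $\lambda$. Together with $R'(b)=g$, this gives

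$$PV'_\lambda(b)=V_\lambda(b)-(g-\lambda)_+ .$$

Averaging over $\lambda\le\Lambda$ yields $P\Psi'(b)\le\Psi(b)-(g-\Lambda)_+$. $\square$

### A.2 PROOF OF THEOREM 4

In round $t\le n$, offer arm $t$ alone with feature $1/2$, so that its label reveals $\theta_t$. Then choose $I$ uniformly from $[n]$. In each remaining round, offer arm $I$ with feature $\delta=n^{-1/3}$, together with another arm with feature zero. A planner buys one label, in round $I$, and has no further loss.

If an online algorithm buys at least $n/2$ labels in expectation during the first half, the bound follows. Otherwise, arm $I$ is unlabeled at the halfway point with probability at least $1/2$. Condition on $I$ and on any such history. The parameter $\theta_I$ is still uniform.

Let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the second half under its two values. Let $N_+$ and $N_-$ be the corresponding expected label counts, with average $\bar N$. Let $\mathbb P_0$ be the law when all labels are fair coins.

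Each label contributes at most $4\delta^2$ to $\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)$. The chain rule and Pinsker's inequality give

$$\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le\sqrt{2\delta^2N_+}+\sqrt{2\delta^2N_-}\le2\delta\sqrt{2\bar N}.$$

If $\bar N\ge n^{2/3}/32$, the labels cost at least $n^{2/3}/32$. Otherwise, the total variation distance is at most $1/2$. The algorithm then plays the worse arm with probability at least $1/4$ in every round, for regret at least $n\delta/4=n^{2/3}/4$.

Removing the conditioning gives an average cRegret of at least $n^{2/3}/64$, and some value of $I$ attains this bound.

For the last statement, treat each pair of an arm and a feature as a separate arm. Labels then no longer depend on the context, but some arms share a parameter. The same proof applies. $\square$
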